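# Threshold networks with one synchronous block: a classification by the stability index

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold network on an undirected signed graph without negative loops reaches a fixed point when its nodes are updated one at a time. We ask what can happen when one fixed induced subgraph $H$ is updated synchronously, while all other nodes have no negative loop and are still updated one at a time. The answer depends on the largest stability index $\sigma(H)$ of an induced subgraph of $H$. It is known that $\sigma(H)<0$ forces fixed points. We prove that $\sigma(H)=0$ forces period at most two. For every $H$ with $\sigma(H)>0$, suitable networks around $H$ simulate any iterated Boolean circuit, periods $2^{\Omega(n)}$ occur, and prediction is PSPACE-complete. This uses periodic schemes that repeat the block. Block-sequential schemes suffice if $\sigma(H)\ge2$, but not always if $\sigma(H)=1$.

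A second explicit index determines exactly when this universality survives in bounded degree. For block-sequential majority networks on unsigned loopless graphs, a single block of three nodes allows only periods one and two, whereas a single block of four nodes gives universality in bounded degree. Finally, if any number of blocks from a fixed family may be used, block-sequential prediction is polynomial when $\sigma<0$ throughout the family, and PSPACE-complete otherwise.

**Keywords:** threshold networks, signed graphs, stability index, update schemes, universality

## 1. Introduction

Threshold networks go back to the neuron model of McCulloch and Pitts [1]. We consider those defined on an undirected signed graph. Each node has a state in $\{-1,1\}$, each edge has weight $\pm1$, and an updated node compares the weighted sum of the states around it with its threshold. The symmetry of the weights makes the two extreme update schemes simple. If the nodes are updated one at a time and there is no negative loop, every orbit ends in a fixed point [2, 3]. If they are all updated at once, every orbit ends in a cycle of length at most two [4].

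Schemes that update blocks of nodes one after another behave very differently. Goles and Montealegre [5] found superpolynomial periods in majority networks. Goles, Montealegre, Salo and Törmä [6] proved that prediction is PSPACE-complete for these networks, even with blocks of fewer than 8 nodes and degree at most 23, by attaching a separate clock to every node of a simulated circuit. Ríos-Wilson and Theyssier [7] proved that symmetric signed conjunctive networks are intrinsically universal under block-sequential schemes. In these constructions, the number of nodes that belong to synchronous blocks grows with the network. One may ask, in the spirit of Noual and Sené [8], how little synchronism is enough.

A structural obstruction is known. Extending work of Goles and Ruz [9] on unsigned graphs, Goles, Montealegre, Ríos-Wilson and Sené [10] defined the *stability index* of a signed graph. They proved that a periodic scheme has only fixed points if all induced subgraphs of its blocks have negative index, and they listed small blocks that can oscillate. Their results do not say what an oscillating block can do to the network around it, and they do not distinguish index zero from positive index.

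We determine what a single block can do. Fix a signed graph $H$, updated synchronously, inside a network whose other nodes have no negative loop and are updated one at a time. Let $\sigma(H)$ be the largest stability index of an induced subgraph of $H$. Together with a second index $\gamma(H)\ge0$, defined in Section 3, it sorts all blocks into four classes. Below, *universal* means that a suitable surrounding network simulates any given iterated Boolean circuit with polynomial overhead.

| Block | Behaviour under periodic schemes |
|---|---|
| $\sigma(H)<0$ | only fixed points [10] |
| $\sigma(H)=0$ | periods at most two |
| $\sigma(H)>0$ and $\gamma(H)=0$ | universal, but periods are bounded if the degree is bounded |
| $\gamma(H)>0$ | universal in bounded degree |

The universality results hold for block-sequential schemes whenever $\sigma(H)\ge2$, which includes the whole last class. It follows that the PSPACE-completeness of bounded-degree majority networks proved in [6] needs only one block of four nodes, all other blocks being singletons. With three nodes instead of four, all periods are at most two. We also show that, when many blocks are allowed, the condition of [10] is the exact boundary between polynomial convergence and PSPACE-complete prediction.

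The main difficulty is the shortage of energy. An update of the block supplies a bounded amount, and every other change of state consumes some. Our circuits therefore compute with a bounded number of changes per round on average. In bounded degree, the energy must also be accumulated and carried away from the block. Symmetric networks driven by a clock were used by Orponen [11], with exponentially large weights, and subharmonic cycles in spin systems under a global periodic field were observed by Deutsch and Narayan [12]. Here all weights are $\pm1$ and the only source of energy is one block of constant size.

### 1.1. Structure of the article

Section 2 contains definitions and known results, and Section 3 introduces the two indices. Section 4 proves the classification by $\sigma$ (Theorem 1), and Section 5 the classification by $\gamma$ (Theorem 2). Section 6 treats small blocks, majority networks and schemes with many blocks (Theorem 3). Section 7 lists what remains open.

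## 2. Preliminaries

**Signed graphs.** A *signed graph* on a set $V$ of $n$ nodes is given by a symmetric matrix $W=(w_{ij})$ with entries in $\{-1,0,1\}$. The nonzero off-diagonal entries give the edge set $E$, and the nonzero diagonal entries are the *loops*. Loops do not count in the degree. For $B\subseteq V$, the set $N[B]$ consists of $B$ and its neighbours. The *stability index* [10] is
$$\mathcal S=-n-d^++d^-+2|E|-4\rho .$$
Here $d^+$ and $d^-$ count the positive and negative loops, and $\rho$ is the minimum over $x\in\{-1,1\}^V$ of the number of edges $ij$ with $w_{ij}x_ix_j=1$.

**Threshold networks.** Given thresholds $b\in\mathbb Z^V$ and a configuration $x\in\{-1,1\}^V$, the *field* and the *margin* of node $i$ are
$$\phi_i(x)=\sum_j w_{ij}x_j-b_i,\qquad m_i(x)=-x_i\phi_i(x).$$
An updated node takes the sign of its field, and keeps its state if the field is zero. Thus it changes state, or *flips*, exactly when $m_i(x)\ge1$. Truncating $b_i$ to $|b_i|\le\deg(i)+2$ does not alter the dynamics, and we assume this has been done. The *energy*
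$$L(x)=-\tfrac12x^{T}Wx+b^{T}x$$
is then $O(n+|E|)$ in absolute value. A *majority network* has only positive edges, no loops, and $b=0$.

*Switching* at $i$ negates $x_i$, $b_i$ and the weights of the edges at $i$. It preserves all margins, and hence the dynamics.

**Update schemes.** A *periodic scheme* is a finite sequence $\mu$ of subsets of $V$, called *blocks*. A *round* updates the blocks in order, the nodes of each block simultaneously, and defines a map $F_\mu$. The scheme is *block-sequential* if the blocks partition $V$, and *parallel* if $\mu=(V)$. An *attractor* is a cycle of $F_\mu$, and its length is its *period*. From now on a network includes its scheme.

**Proposition 1** ([4])**.** *Under the parallel scheme, every attractor has period at most two.*

**Proposition 2** ([10])**.** *If all nonempty induced subgraphs of all blocks have negative stability index, every attractor is a fixed point. If a signed graph has a nonempty induced subgraph of non-negative index, some thresholds give an attractor of period two under the parallel scheme.*

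**Networks with one synchronous block.** Let $H$ be a signed graph on a nonempty node set $B$. An *$H$-network* is a threshold network such that:

- $B\subseteq V$ induces $H$;
- no node of $V\setminus B$, called an *outside node*, has a negative loop;
- the blocks of $\mu$ are $B$ and the singletons of the outside nodes, each occurring at least once.

It is block-sequential when each of these blocks occurs exactly once.

**Universality.** The problem PREDICTION asks, given a network, a configuration $x$ and a node $v$, whether $F_\mu^t(x)_v=1$ for some $t\ge0$. It belongs to PSPACE.

A class of networks is *universal* if the following holds. From a Boolean circuit for a map $f:\{0,1\}^\nu\to\{0,1\}^\nu$, one can compute in polynomial time a network of the class, a polynomially bounded integer $T$, nodes $v_1,\dots,v_\nu$, and a circuit for an encoding $\iota:\{0,1\}^\nu\to\{-1,1\}^V$. These must satisfy, for all $\xi$ and $i$:

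1. $F_\mu^T(\iota(\xi))=\iota(f(\xi))$;
2. $\iota(\xi)_{v_i}=1$ if and only if $\xi_i=1$;
3. if $F_\mu^t(\iota(\xi))_{v_i}=1$ for some $t$, then $f^s(\xi)_i=1$ for some $s$.

This notion restricts the form of the encoding less than the intrinsic universality of [7].

**Proposition 3** (see [6, Lemma 3])**.** *Given a circuit for $f$, a word $\xi$ and an index $i$, it is PSPACE-complete to decide whether $f^s(\xi)_i=1$ for some $s$.*

Hence PREDICTION is PSPACE-complete on every universal class.

## 3. Two indices of a block

A *direction* of $H$ is a nonzero vector $u\in\{-1,0,1\}^B$. It records a simultaneous flip in which each node $i$ of its support $U$ moves to state $u_i$. The *slack* of $i\in U$ and the total slack are
$$s_i(u)=-1-u_i\sum_{j\in U}w_{ij}u_j,\qquad Q(u)=\sum_{i\in U}s_i(u).$$
We set $Q(0)=0$. By [10, Lemma 3], the stability index of $H[U]$ is the maximum of $Q$ over the directions with support $U$. We define
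$$\sigma(H)=\max_u Q(u),\qquad \gamma(H)=\max_u\Big(Q(u)-\max_{i\in U}s_i(u)\Big),$$
where $u$ ranges over all directions. Thus $\sigma(H)$ is the largest stability index of an induced subgraph, and $\gamma(H)$ is obtained by leaving out the largest slack.

Directions supported on one node show that $\gamma\ge0$. If $\gamma>0$, the largest slack of an optimal direction is positive, so $\sigma\ge2$. If every node of $H$ has a positive loop, then $Q$ is even, so $\sigma\neq1$. The following examples have all edges negative and a positive loop at every node.

| $H$ | $\sigma$ | $\gamma$ |
|---|---|---|
| an edge | $-2$ | $0$ |
| a triangle | $0$ | $0$ |
| two triangles sharing a node | $2$ | $0$ |
| two triangles sharing an edge | $2$ | $1$ |

The first lemma provides directions whose individual slacks are under control.

**Lemma 1.**

(a) *If $\sigma(H)\ge0$, some direction has all its slacks in $\{0,1\}$.*

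(b) *If $\sigma(H)\ge1$, some direction has $Q(u)=\sigma(H)$ and no negative slack.*

(c) *If $\gamma(H)\ge1$, some direction has all slacks at least $-1$ and $Q(u)>\max_i s_i(u)\ge1$.*

*Proof.* A direction supported on one node has $Q\le0$. If $|U|\ge2$ and $u'$ is obtained from $u$ by setting $u_j=0$, then every other slack changes by at most $1$, and
$$Q(u')=Q(u)-2s_j(u)-1-w_{jj}\ \ge\ Q(u)-2s_j(u)-2. \tag{1}$$

(a) Choose $u$ of minimal support with $Q(u)\ge0$. If $|U|=1$, its only slack is $0$. Otherwise (1) gives $2s_j\ge Q(u)-1$ for all $j$, so no slack is negative. If $|U|=2$, each slack is at most $1$ by definition. If $|U|\ge3$, any two slacks add up to at least $Q(u)-1$, so every remaining slack is at most $1$.

(b) Choose $u$ of minimal support with $Q(u)=\sigma(H)$. Then $|U|\ge2$, and (1) gives $s_j>-1$ for all $j$.

(c) Choose $u$ attaining $\gamma(H)$. Then $|U|\ge2$ and $Q(u)>\max_is_i\ge1$. If $s_j\le-2$, passing to $u'$ raises $Q$ by at least $2$ and the largest slack by at most $1$. This contradicts the choice of $u$. ∎

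The next lemma is the exact form of the energy estimate used in [10].

**Lemma 2.** *Suppose that updating a block takes $x$ to $x'=x+2u$, and let $U$ be the support of $u$. Then*
$$L(x')-L(x)=2Q(u)-2\sum_{i\in U}(m_i(x)-1).$$
*In an $H$-network, a flip of an outside node lowers $L$ by at least $2$, with equality only if the node has no loop and has margin $1$.*

*Proof.* Expanding gives $L(x')-L(x)=-2u^T\phi(x)-2u^TWu$. Since $u_i=-x_i$ on $U$, we have $u^T\phi(x)=\sum_{i\in U}m_i(x)$. Also $Q(u)=-|U|-u^TWu$. This proves the identity. For a single outside node $i$ we have $Q(u)=-1-w_{ii}\le-1$. ∎

## 4. Dynamics with one synchronous block

In this section we prove the following trichotomy.

**Theorem 1.** *Fix a signed graph $H$.*

(a) *If $\sigma(H)<0$, every attractor of an $H$-network is a fixed point.*

(b) *If $\sigma(H)=0$, every attractor of an $H$-network has period at most two, and period two occurs.*

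(c) *If $\sigma(H)>0$, the class of $H$-networks is universal, and periods $2^{\Omega(n)}$ occur in it. If $\sigma(H)\ge2$, the same holds for block-sequential $H$-networks.*

*In cases (a) and (b), PREDICTION is in P.*

Part (a) is contained in Proposition 2. For part (c), we first turn the block into a clock that tolerates a small amount of feedback. We then build circuits that exert no more feedback than that.

### 4.1. Modules driven by the block

In the constructions we write states as $y=(1+x)/2\in\{0,1\}$ and identify a node with its state. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed condition holds and $0$ otherwise. A loopless node with rule $y_v\leftarrow[\sum_jw_{vj}y_j\ge\theta]$ is a threshold node with $b_v=2\theta-1-\sum_jw_{vj}$.

A *module with $r$ ports* is an ordered list of loopless nodes with symmetric weights in $\{-1,0,1\}$, port weights $\alpha_k(v)\in\{-1,0,1\}$ for $1\le k\le r$, and rules
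$$y_v\leftarrow\Big[\sum_jw_{vj}y_j+p\sum_k\alpha_k(v)\ge\theta_v\Big].$$
The external bit $p\in\{0,1\}$ is the *phase*. Node $v$ is *attached* to port $k$ if $\alpha_k(v)\ne0$. The *load* of port $k$ is
$$\ell_k=\sum_v\alpha_k(v)y_v-\lambda_k,$$
where the integer $\lambda_k$ is part of the module.

A *sweep* updates the nodes in order in a fixed phase. A *stroke* is a sweep whose phase differs from that of the previous sweep, the phase before the first sweep being $0$. A state is *admissible* if all its loads are $0$ and, along every sequence of sweeps starting from it:

- only strokes change the state;
- after each sweep in phase $p$, all loads equal $p$.

The simplest module is a *follower*: one node attached to one port, with rule $y\leftarrow[p\ge1]$ and load $y$. Its state $0$ is admissible.

**Lemma 3.** *Let $u$ be a direction of $H$ with support $U$, and let $M$ be a module with $r$ ports. Suppose that $c^1,\dots,c^r\in\{-1,0,1\}^U$ satisfy:*

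(i) *the entries of each $c^k$ add up to $1$;*

(ii) *$\sum_kc^k_i\le s_i(u)$ for all $i\in U$;*

(iii) *$c^k$ and $c^l$ have disjoint supports whenever some node is attached to two distinct ports $k$ and $l$.*

*Then one can join $M$ to $H$, choose thresholds on $B$, and choose two states of $B$, numbered $0$ and $1$, with the following properties. If $B$ is in state $p$, the nodes of $M$ obey their rules in phase $p$. If moreover all loads equal $p$, an update of $B$ puts it in state $1-p$.*

*Proof.* After switching, we may assume that $u_i=1$ on $U$. Keep the nodes of $B\setminus U$ constant by means of large thresholds. In state $p$, every node of $U$ has $y_i=p$.

Join $v\in M$ to $i\in U$ with weight $\sum_k\alpha_k(v)c^k_i$, which lies in $\{-1,0,1\}$ by (iii). By (i), in state $p$ the block contributes $p\sum_k\alpha_k(v)$ to the sum of $v$, as required.

Now suppose that $B$ is in state $p$ and all loads equal $p$, and put $\pi=2p-1$. Then $\sum_v\alpha_k(v)x_v$ equals $\pi$ plus a constant. Hence, for $i\in U$,
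$$\sum_jw_{ij}x_j=-\pi\Big(1+s_i(u)-\sum_kc^k_i\Big)+C_i ,$$
where $C_i$ depends neither on $p$ nor on the state of $M$. Set $b_i=C_i$. The margin of $i$ is $1+s_i(u)-\sum_kc_i^k$, which is at least $1$ by (ii). So every node of $U$ flips. ∎

Consequently, if each round updates $B$ and then the nodes of $M$ in order, starting from state $0$ of $B$ and an admissible state of $M$, then every round performs one stroke.

### 4.2. Circular circuits

Let $K=2h+1\ge3$. A *circular circuit* consists of one or more *rings*, each having one gate at every position of $\mathbb Z_K$. A gate at position $j$ has a possibly empty set of inputs, which are gates of any ring at positions $j-h,\dots,j-1$. We write $g\sim g'$ if one of these two gates is an input of the other. We write $g+d$ for the gate $d$ positions after $g$ on its ring.

A *valuation at time $t$* gives a value in $\{0,1\}$ to each gate at positions $t-h,\dots,t-1$, so that no two gates $g\sim g'$ both have value $1$. A *step* gives each gate at position $t$ the NOR of its inputs and forgets the values at position $t-h$. The result is a valuation at time $t+1$.

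The next construction uses the dual-rail encoding with an empty state that is familiar from asynchronous circuits [13].

**Lemma 4.** *Every circular circuit is implemented by a module with four nodes per gate and two ports per ring, in which no node is attached to two ports. Every valuation is encoded by an admissible state, and two strokes perform one step.*

*Proof.* Gate $g$ has nodes $X_g^\beta$ and $Y_g^\beta$ for $\beta\in\{0,1\}$. Write $X_g=X_g^0+X_g^1$ and $Y_g=Y^0_g+Y^1_g$. The rules are
$$X_g^\beta\leftarrow\Big[p+Y_g^\beta-X_g^{1-\beta}-Y_{g+h}-\beta\sum_{g'\sim g}X^1_{g'}\ge1\Big],$$
$$Y_g^\beta\leftarrow\big[p+X_g^\beta-Y_g^{1-\beta}-X_{g-h}\ge1\big].$$
The weights are symmetric and lie in $\{-1,0,1\}$. All $X$-nodes are updated before all $Y$-nodes, and $X_g^1$ before $X^0_g$. The two loads of a ring are $\sum X_g-h$ and $\sum Y_g-h$, summed over its gates.

A gate is *empty* if its four nodes are $0$. It is *full with value $\beta$* if exactly $X_g^\beta$ and $Y_g^\beta$ are $1$. A valuation is encoded by making its gates full with their values and all other gates empty. In the two cases below, no two full gates $g\sim g'$ both have value $1$.

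*Phase 1.* Suppose that positions $t-h,\dots,t-1$ are full, positions $t+1,\dots,t+h$ are empty, and position $t$ is either full or empty.

- In a full gate of value $\beta$, the two nodes with superscript $\beta$ have sum at least $1$, and the other two have sum at most $0$. So the gate is unchanged.
- A gate $g$ at positions $t+1,\dots,t+h$ has $Y_{g+h}=1$, so its $X$-nodes stay at $0$.
- An empty gate $g$ at position $t$ has $Y_{g+h}=0$, and the full gates $g'\sim g$ are exactly its inputs. So $X^1_g$ becomes the NOR of the inputs, and $X^0_g$ its complement. Since $X_{g-h}=1$, each $Y_g^\beta$ then copies $X^\beta_g$.
- When the $Y$-nodes are updated, every gate $g$ at positions $t+1,\dots,t+h$ has $X_{g-h}=1$. So its $Y$-nodes stay at $0$.

Thus the sweep evaluates position $t$ if it was empty, and changes nothing else.

*Phase 0.* Suppose that positions $t-h+1,\dots,t$ are full, positions $t+1,\dots,t+h$ are empty, and position $t-h$ is either full or empty. Every node in state $0$ has sum at most $0$ and stays at $0$. In a full gate $g$ of value $\beta$, the sum of $X^\beta_g$ is $1-Y_{g+h}$, which vanishes only at position $t-h$. Afterwards the sum of $Y^\beta_g$ is $X_g^\beta-X_{g-h}$. This is at most $0$ at position $t-h$, and equals $1$ at the other full positions. Thus the sweep empties position $t-h$ and changes nothing else.

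After a sweep in phase $p$, each ring has $h+p$ full gates. The lemma follows. ∎

We can now prove the theorem.

*Proof of Theorem 1.* (b) By Lemma 2, the energy never increases, and it drops at each flip of an outside node. On an attractor the outside nodes are therefore constant. The block then evolves as a parallel network with fixed thresholds, and $F_\mu$ acts as a power of its map. Proposition 1 bounds the period by two. By Proposition 2, period two occurs with $V=B$.

In cases (a) and (b), outside nodes flip $O(n+|E|)$ times in total. If none flips during $2^{|B|}$ consecutive rounds, a configuration repeats. So direct simulation solves PREDICTION in polynomial time.

(c) Write $f$ as a straight-line program of NOR gates whose last $\nu$ gates are the outputs. Write the identity in the same way, with $2\nu$ negations. Pad both programs at the beginning, with gates having no inputs, to a common odd length $J\ge2\nu$.

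On one ring of length $K=3J$, starting at position $0$, place the program for $f$ followed by two copies of the identity. Each program reads the outputs of the cyclically preceding one. Inputs lie at most $J+\nu-1\le h$ positions back, so this is a circular circuit.

Positions $-h,\dots,-1$ belong to the identity programs. Encode $\xi$ by the values these gates take on input $\xi$. After $K$ steps, the valuation encodes $f(\xi)$. Let $v_i$ be the node $X^1_g$ of the $i$-th output gate $g$ of the last program. This gate only ever holds values $f^s(\xi)_i$.

Suppose that $\sigma(H)\ge2$. By Lemma 1(b), there are two unit vectors $c^1,c^2$, possibly equal, that satisfy (ii). Lemmas 3 and 4 give a block-sequential $H$-network with the three required properties, with $T=2K$.

Suppose that $\sigma(H)=1$. Lemma 1(b) now provides one unit vector. Keep only the $X$-nodes and their port, with the rules
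$$X_g^\beta\leftarrow\Big[p-X_g^{1-\beta}-\beta\sum_{g'\sim g}X^1_{g'}\ge1\Big].$$
Use the periodic scheme that updates, for $t=0,\dots,K-1$ in turn,
$$B,\quad X_t^1,\quad X_t^0,\quad B,\quad X^1_{t-h},\quad X^0_{t-h}.$$
By Lemma 3, the first update of $B$ sets the phase to $1$. Gate $t$ is evaluated and the load becomes $1$. The second update of $B$ sets the phase to $0$. Gate $t-h$ is erased and the load returns to $0$. So the three properties hold with $T=1$.

In both cases, $n$ is linear in the size of the circuit. The map $\xi\mapsto\xi+1\bmod2^\nu$ has circuits of size $O(\nu)$. Since $\iota$ is injective, it yields a period of at least $2^\nu=2^{\Omega(n)}$. ∎

## 5. Networks of bounded degree

In the networks just constructed, every outside node is adjacent to the block. We now determine when the block can sustain activity at a distance.

**Theorem 2.** *Fix a signed graph $H$ on node set $B$.*

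(a) *If $\gamma(H)=0$, then along any orbit of an $H$-network, the nodes outside $N[B]$ flip $O(n+|E|)$ times in total. If the degree is at most $\Delta$, all periods are at most $2^{(\Delta+1)|B|}$, and PREDICTION is in P for fixed $\Delta$.*

(b) *If $\gamma(H)>0$, the class of block-sequential $H$-networks of degree at most $2|B|+31$ is universal, and periods $2^{\Omega(n)}$ occur in it.*

### 5.1. A sufficient condition for confinement

Fix an orbit, and let $x^t$ be the configuration just before the $t$-th update of $B$. Between this update and the next update of $B$, let $k_t$ be the number of flips in $N[B]\setminus B$, and $r_t$ the number of flips outside $N[B]$. Define
$$e_t=\sum_{i\in B}\max(m_i(x^t)-1,\,0),\qquad \Lambda_t=L(x^t)-e_t .$$
The correction $e_t$ is modelled on the energy for parallel iterations in [3].

**Lemma 5.** *For every $t$, we have $\Lambda_{t+1}-\Lambda_t\le2\gamma(H)-2r_t$.*

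*Proof.* Let the $t$-th update of $B$ take $x^t$ to $x^t+2u$. Write $U$ for the support of $u$ and $s_i$ for its slacks. Lemma 2 gives
$$L(x^{t+1})-L(x^t)\le2\sum_{i\in U}s_i-2e_t-2k_t-2r_t. \tag{2}$$
Just after this update, a node $i\in U$ has margin $2s_i+2-m_i(x^t)$. Each of the next $k_t$ flips changes that margin by at most $2$. Hence
$$(m_i(x^t)-1)+(m_i(x^{t+1})-1)\ge2(s_i-k_t),$$
and therefore
$$e_t+e_{t+1}\ge2\sum_{i\in U}\max(s_i-k_t,0). \tag{3}$$
Finally,
$$\sum_{i\in U}\min(s_i,k_t)\le k_t+\gamma(H). \tag{4}$$
This is clear if $U$ is empty. Otherwise, bound the term of largest slack by $k_t$ and every other term by $s_i$. Combining (2), (3) and (4),
$$\Lambda_{t+1}-\Lambda_t\le2\sum_{i\in U}\min(s_i,k_t)-2k_t-2r_t\le2\gamma(H)-2r_t. \qquad∎$$

*Proof of Theorem 2(a).* We have $|\Lambda_t|=O(n+|E|)$, so Lemma 5 gives $\sum_tr_t=O(n+|E|)$. Lemma 2 gives the same bound for the flips before the first update of $B$.

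On an attractor only the nodes of $N[B]$ can flip, and $|N[B]|\le(\Delta+1)|B|$. This bounds the period. If no other node flips during $2^{|N[B]|}$ consecutive rounds, a configuration repeats. So direct simulation takes polynomial time. ∎

### 5.2. Carrying energy away from the block

When $\gamma(H)>0$, one outside node can be attached to two ports at once. Each of its flips then draws more energy from the block than it consumes.

**Lemma 6.** *If $\gamma(H)>0$, there are a direction $u$ and vectors $c^1,\dots,c^r$, with $2\le r\le|B|$, that satisfy (i) and (ii) of Lemma 3, and such that $c^1$ and $c^2$ have disjoint supports.*

*Proof.* Take $u$ from Lemma 1(c) and put $\kappa=\max_is_i$. Then $1\le\kappa\le|B|-1$ and $\sum_is_i>\kappa$. For $1\le k\le\kappa$, let $d^k$ be the indicator vector of the nonempty set $\{i:s_i\ge k\}$.

For each $i$ with $s_i=-1$ in turn, choose a vector $d^k$ whose entries add up to at least $2$, and set its $i$-th entry to $-1$. Such a vector exists, because the total of all entries always exceeds $\kappa$. At the end, $\sum_kd^k=(s_i)_{i\in U}$, each $d^k$ has positive sum, and one of them has sum at least $2$.

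Split that vector into a unit vector at one of its entries $+1$ and the remainder. Call these $c^1$ and $c^2$, and call the other vectors $c^3,\dots,c^{\kappa+1}$. Finally, change entries $+1$ to $0$ until every sum equals $1$. ∎

Call a module *paired* if its ports are grouped in pairs so that no node is attached to two different pairs. The next lemma uses the surplus energy to let one pair drive two pairs, thirteen times more slowly.

**Lemma 7.** *Let $M$ be a paired module with $2r$ pairs. Placing $22r$ new nodes before $M$ gives a paired module $M'$ with $r$ pairs and with the following properties.*

- *Any admissible state of $M$, with the new nodes at $0$, is admissible for $M'$.*
- *From such a state, $M$ performs exactly one stroke during each successive group of $13$ strokes of $M'$.*
- *The new nodes are back at $0$ after every $26$ strokes of $M'$.*

*Proof.* We add $r$ copies of a gadget, called a *gear*, and assign two pairs of $M$ to each. A gear is a variant of the classical twisted-ring counter. Its nodes are $a_j,a'_j$ for $0\le j\le6$, $q_j$ for $1\le j\le6$, and two outputs $z_1,z_2$.

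For $k=1,2$, join $z_k$ to every node attached to the $k$-th port of either assigned pair, with the corresponding port weight. These edges replace the phase in the rules of $M$. Let $\hat\ell_k$ be the sum of the loads of these two ports. The rules of the gear are
$$
\begin{aligned}
a_0&\leftarrow[\,p+a'_0+q_1-a_6-a'_6\ge1\,],\\
a'_0&\leftarrow[\,p+a_0+q_1\ge2\,],\\
a_j,\ a'_j&\leftarrow[\,p+q_j+q_{j+1}\ge2\,]\qquad(1\le j\le5),\\
a_6,\ a'_6&\leftarrow[\,p+q_6-a_0\ge1\,],\\
q_j&\leftarrow[\,-2p+a_{j-1}+a'_{j-1}+a_j+a'_j+z_{(j)}\ge2\,],\\
z_1&\leftarrow[\,q_3+q_4+q_5+q_6+z_2+\hat\ell_1\ge4\,],\\
z_2&\leftarrow[\,q_1+q_2+z_1+\hat\ell_2\ge3\,],
\end{aligned}
$$
where $z_{(j)}=z_2$ for $j\le2$ and $z_{(j)}=z_1$ for $j\ge3$. The weights are symmetric and lie in $\{-1,0,1\}$. The gear has one pair of ports, with loads
$$\sum_ja_j-\sum_jq_j\qquad\text{and}\qquad\sum_ja'_j-\sum_jq_j .$$
Its update order is
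$$a_0,\quad a_6,a'_6,q_6,\quad a_5,a'_5,q_5,\quad\dots,\quad a_1,a'_1,q_1,\quad a'_0,\quad z_1,z_2 .$$

Let $S_{-1}$ be the all-zero state of the gear. For $0\le\tau\le12$, obtain $S_\tau$ from $S_{\tau-1}$ by setting to $1$ the next group in the list
$$\{a_0,a_0'\},\ \{q_1\},\ \{a_1,a_1'\},\ \dots,\ \{q_5\},\ \{a_5,a_5'\},\ \{q_6,z_1,z_2\},\ \{a_6,a_6'\}.$$
Put $p_\tau=1$ for even $\tau$ and $p_\tau=0$ for odd $\tau$. In state $S_\tau$, both loads of the gear equal $p_\tau$.

Assume that $\hat\ell_1=\hat\ell_2=2z_1$ at the start of a sweep. We claim that a sweep in phase $p_\tau$ fixes $S_\tau$, and takes $S_{\tau-1}$ to $S_\tau$ if $\tau\ge0$. For $\tau=-1$, all sums are $0$ and the claim holds.

*Case $\tau=2j$ with $0\le j\le6$, so $p=1$.*

- The sum of $a_0$ is at least $1$, since either $a_6=a_6'=0$ or $a_0'=q_1=1$. So $a_0=1$ for the rest of the sweep.
- For $i\ge1$, the nodes $a_i,a'_i$ receive $1$ exactly when $i\le j$, because exactly $q_1,\dots,q_j$ are at $1$.
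- For $i\le j$, the node $q_i$ is updated after $a_i,a'_i$, so its sum is at least $-2+4=2$. For $i>j$, its sum is at most $1$.
- The sum of $a_0'$ is at least $2$.

*Case $\tau=2j-1$ with $1\le j\le6$, so $p=0$.*

- The node $a_0$ stays at $1$, since $a_0'=1$ and $a_6=a_6'=0$.
- The sum of $q_i$ is at least $a_{i-1}+a'_{i-1}=2$ for $i\le j$, and at most $1$ for $i>j$.
- For $1\le i<j$, the nodes $a_i,a'_i$ are updated after $q_{i+1}$ and have sum $2$. For $i\ge j$, they stay at $0$.
- The node $a'_0$ is updated after $q_1$ and has sum $2$.

In both cases $z_1$, and then $z_2$, receive $1$ exactly when $q_6=1$. This proves the claim.

In each rule with threshold $\theta$, the coefficients add up to $2\theta-1$ if $\hat\ell_k$ is counted twice. The rules are therefore invariant under complementing $p$ and all states while replacing $\hat\ell_k$ by $2-\hat\ell_k$. Under this operation the loads of the gear are complemented too. Since $S_{12}$ is the all-one state, the next thirteen strokes run through the complements of $S_0,\dots,S_{12}$ and end at zero. The outputs change at the twelfth stroke of each group of thirteen.

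Thus, once the gears have been swept, all their outputs have a common value $z$. The module $M$ is then swept in phase $z$, and by admissibility all its loads become $z$. This gives the assumption on $\hat\ell_1,\hat\ell_2$ for the next sweep. It holds initially, so the lemma follows by induction. ∎

*Proof of Theorem 2(b).* Take the vectors of Lemma 6 and attach a follower to each of the ports $3,\dots,r$. By Lemma 3, ports $1$ and $2$ then drive any module with one pair of ports, at one stroke per round, in a block-sequential $H$-network.

*Long periods.* Start with two followers, forming one pair. Repeat $d$ times the following operation: add two followers as a second pair, and apply Lemma 7. The resulting module has $24d+2$ nodes. The orbit of its zero state has period $2\cdot13^d=2^{\Omega(n)}$.

*Universality.* Standard transformations (see [6, Lemmas 3 and 9]) give a layered monotone circuit of polynomial size, with fan-in and fan-out at most two, that maps $(\xi,\bar\xi)$ to $(f(\xi),\overline{f(\xi)})$. Replace each layer by two layers of NOR gates, writing OR as a negated NOR and AND as a NOR of negations. Let $D$ be the resulting depth, and identify the inputs with the last layer. Add gates without inputs until the number of gates is $2^d$ for some $d\ge1$. This at most doubles the size.

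Let $\Phi$ be the map that evaluates all gates simultaneously. Let $\eta(\xi)$ put $(\xi,\bar\xi)$ on the last layer and give every other gate its value on that input. The first application of $\Phi$ writes the code of $f(\xi)$ on the last layer, and each further application refreshes one more layer. Hence $\Phi^D(\eta(\xi))=\eta(f(\xi))$, and the last layer always holds the code of an iterate of $\xi$.

Form a circular circuit with $K=3$ and one ring $(g,0),(g,1),(g,2)$ for each gate $g$. The inputs of $(g,0)$ are the gates $(g',2)$ such that $g'$ is an input of $g$. The only input of $(g,1)$ is $(g,0)$, and the only input of $(g,2)$ is $(g,1)$. Three steps apply $\Phi$ to the values at position $2$.

Lemma 4 gives a paired module with $2^d$ pairs. Applying Lemma 7 $d$ times reduces this to one pair, which we connect to the block. Let $\iota(\xi)$ encode $\eta(\xi)$ at position $2$, with the block, the gears and the followers in state $0$. Put $T=6D\cdot13^d$, which is polynomial because $13^d\le(2^d)^4$.

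In $T$ rounds the rings perform $6D$ strokes, and so apply $\Phi^D$. Every gear performs a multiple of $26$ strokes and returns to zero. Hence $F_\mu^T(\iota(\xi))=\iota(f(\xi))$. The other two properties hold with $v_i=X^1_{(g,2)}$, where $g$ is the gate of the last layer that holds $\xi_i$.

*Degrees.* Ring nodes have degree at most $8$. At most $13$ nodes are attached to any port, so gear outputs have degree at most $5+26=31$. Followers and the other gear nodes have degree at most $|B|+5$. Nodes of $B$ have degree at most $(|B|-1)+13+(r-2)$. ∎

**Remark.** The slowdown at each level cannot be avoided. Consider one traversal of an attractor of an $H$-network of degree at most $\Delta$. Let $N_d$ and $N_{\ge d}$ count the flips at distance exactly $d$ and at least $d$ from $B$. For $d\ge1$, take the terms of $L$ that involve a node at distance at least $d$. Their sum drops by at least $2$ when such a node flips, rises by at most $2\Delta$ at each flip at distance $d-1$, and is otherwise unchanged. So $N_{\ge d}\le\Delta N_{d-1}$, which gives
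$$N_{\ge d}\le(\Delta+1)\Big(\frac{\Delta}{\Delta+1}\Big)^dN_0 .$$
Related localized energies are used for infinite graphs in [14, 15]. Thus activity always decays exponentially with the distance from the block. Theorem 2 says that, in bounded degree, it can nevertheless reach arbitrary distances exactly when $\gamma(H)>0$.

## 6. Small blocks and many blocks

### 6.1. Small blocks and majority networks

We first show that the hypothesis $\sigma(H)\ge2$ for block-sequential schemes in Theorem 1(c) cannot be weakened to $\sigma(H)\ge1$.

**Proposition 4.** *Let $H$ be a loopless path on three nodes. Then $\sigma(H)=1$, but every attractor of a block-sequential $H$-network has period at most two.*

*Proof.* The only directions with $Q>0$ have full support, with slack $1$ at the centre and $0$ at both ends. So $\sigma=1$ and $\gamma=0$. A cyclic shift of the scheme preserves periods, so we may assume that $B$ is updated first.

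On an attractor, Lemma 5 forces $r_t=0$ and equality in (2), (3) and (4) for all $t$. If $k_t=0$ for all $t$, Proposition 1 applies. So suppose that $k_t\ge1$ for some $t$.

Equality in (4) gives $k_t\le Q(u)\le1$. Hence all of $B$ flips, followed by exactly one outside node $v$. Equality in (3) gives $e_t=e_{t+1}=0$. Equality in (2) shows that $v$ is loopless and had margin $1$, so it has margin $-1$ after flipping.

Just after the update of $B$, the centre has margin $3$ and both ends have margin $1$. Since $e_{t+1}=0$, the flip of $v$ must lower the margin of the centre to $1$. It must also lower to $-1$ the margin of any end adjacent to $v$. So the centre is the only neighbour of $v$ that flips at the next update of $B$.

The flip of $v$ lowered the margin of the centre, so the subsequent flip of the centre raises the margin of $v$ back to $1$. Hence, in that round, either $v$ or an earlier outside node flips.

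By induction, every round flips all of $B$ and exactly one outside node, whose position in the scheme never increases. On an attractor this node is always the same, and the period is two. ∎

**Corollary 1.** *Consider block-sequential majority networks in which all blocks except one are singletons.*

(a) *If the exceptional block has at most three nodes, all periods are at most two.*

(b) *For some absolute constant $\Delta$, the networks of degree at most $\Delta$ whose exceptional block induces a cycle on four nodes form a universal class, in which periods $2^{\Omega(n)}$ occur.*

*Proof.* (a) Every unsigned loopless graph on at most three nodes has $\sigma\le0$, except the path on three nodes. Apply Theorem 1 and Proposition 4.

(b) Let $H$ consist of two nodes with negative loops, joined by a negative edge. The direction $(1,1)$ has slacks $(1,1)$, so $\gamma(H)>0$. Take the networks constructed in Theorem 2(b), whose outside nodes are loopless, and pass to the usual double cover.

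Each node $v$ is replaced by two nodes $v^\pm$, with states $\pm x_v$ and thresholds $\pm b_v$. A positive edge $vv'$ becomes the two edges $v^\pm v'^\pm$. A negative edge becomes the two edges $v^\pm v'^\mp$. A negative loop becomes the edge $v^+v^-$. All new edges are positive, and the field of $v^\pm$ is $\pm\phi_v$. The block becomes a cycle on four nodes. The two copies of an outside node are not adjacent, so they can be updated one after the other.

Finally, replace the threshold $b$ of each node by $|b|$ new triangles. Each triangle is joined to the node by one edge and has all its states equal to $-\operatorname{sign}(b)$. Its nodes are updated as singletons and never flip. The thresholds were bounded, so the degree stays bounded and the size grows by a constant factor. ∎

### 6.2. Update schemes with many blocks

A single block with $\sigma=0$ allows only periods one and two. We now show that many such blocks are already enough for hardness.

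**Theorem 3.** *Fix a family $\mathcal B$ of signed graphs, and consider block-sequential networks in which every block induces a member of $\mathcal B$.*

(a) *If $\sigma(H)<0$ for all $H\in\mathcal B$, every orbit reaches a fixed point within $O(n+|E|)$ rounds.*

(b) *Otherwise, PREDICTION is PSPACE-complete on these networks, even in bounded degree.*

Blocks with $\sigma=0$ supply no energy, so we simulate reversible computations. The following lemma is a standard consequence of the methods of Lange, McKenzie and Tapp [16] and Bennett [17]. We include the argument for completeness.

**Lemma 8.** *Given a circuit $R$ made of bijective gates on at most three wires each, and a word $\xi$, it is PSPACE-hard to decide whether $R^s(\xi)_1=1$ for some $s$.*

*Proof.* Take a deterministic polynomial-space Turing machine that halts on its input after at least one step. Join each configuration within the space bound to its successor. The component of the initial configuration is a tree with a unique halting configuration.

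For adjacent configurations $C,C'$, let $\psi(C,C')=(C',C'')$, where $C''$ follows $C$ in the cyclic lexicographic order of the neighbours of $C'$. Let $\psi$ fix all other strings. Then $\psi$ is a bijection, both $\psi$ and $\psi^{-1}$ are computable in polynomial time, and one orbit of $\psi$ runs through all directed edges of the tree.

For any circuit $\chi$, the map $(\alpha,\beta)\mapsto(\alpha,\beta\oplus\chi(\alpha))$ has a reversible circuit of polynomial size whose auxiliary wires start and end at $0$ [17]. Using $\psi$, then $\psi^{-1}$, then a swap, we obtain
$$(\alpha,0)\mapsto(\alpha,\psi(\alpha))\mapsto(0,\psi(\alpha))\mapsto(\psi(\alpha),0).$$
Finally, flip an extra first wire whenever the first configuration of the current pair is accepting. Starting from a directed edge of the tree, with all other wires at $0$, this wire reaches $1$ if and only if the machine accepts. ∎

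*Proof of Theorem 3.* Part (a) is the argument of [10]: by Lemma 2, every update that changes the configuration lowers the energy by at least $2$.

For (b), we first simulate $R$ on an auxiliary graph $\Gamma$ whose nodes are updated one at a time by the rule
$$y_v\leftarrow[\,y_v=0\text{ and all neighbours of }v\text{ are }0\,]. \tag{5}$$

Arrange $R$ in layers indexed cyclically by $\mathbb Z_{3D}$, so that each layer partitions the wires into gates. Identity gates are allowed, and layer $0$ consists of identity gates on single wires. Each gate becomes a clique of $\Gamma$, with one node for each of its input–output pairs. Two nodes in consecutive layers are adjacent if they give different values to a wire joining their gates. The degree of $\Gamma$ is bounded.

A layer *holds* a word if the nodes at $1$ are exactly those that describe the action of its gates on that word. It is *empty* if all its nodes are $0$. Suppose that a layer is updated while one adjacent layer is empty and the other holds a word. Since the gates are bijective, each of its cliques has exactly one node with no neighbour at $1$ outside the clique. So if the layer is empty, it comes to hold the matching word, and if it holds the matching word, it becomes empty.

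Initially, let the layers of residue $0$ modulo $3$ hold the words that reach them when $R$ runs on $\xi$, and let all other layers be empty. In each round, update the layers of residue $1$, then $0$, then $2$. Two rounds successively fill $1$, empty $0$, fill $2$, empty $1$, fill $0$ and empty $2$. Every word therefore advances by three layers, and the words held by layer $0$ at the ends of rounds are exactly the iterates $R^s(\xi)$. By Lemma 8, it is PSPACE-hard to predict the node of layer $0$ that gives value $1$ to the first wire.

It remains to implement (5). Choose $H\in\mathcal B$ with $\sigma(H)\ge0$ and a direction $u$ from Lemma 1(a). After switching, $u_i=1$ on its support $U$. Replace each node $v$ of $\Gamma$ by a copy of $H$, which forms one block, and keep the nodes outside $U$ constant by large thresholds. For each edge $vv'$ of $\Gamma$ and each $i\in U$, join the two corresponding copies of $i$ by a negative edge.

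Give all nodes of $U$ in copy $v$ the state $\pi_v=2y_v-1$, and let $n_v$ be the number of neighbours of $v$ at $1$. With suitable thresholds, the field of node $i$ in copy $v$ is
$$-(1+s_i(u))\,\pi_v-2n_v .$$
If $y_v=1$, this is negative. If $y_v=0$, it is positive exactly when $n_v=0$, because $s_i(u)\in\{0,1\}$. A zero field leaves the state unchanged, so updating the block applies (5). The degree remains bounded. ∎

## 7. Discussion

The sign of $\sigma(H)$ has three distinct dynamical meanings. A block with negative index can only dissipate energy, a block with index zero can conserve it, and a block with positive index can supply it. Under periodic schemes, any positive supply is enough for universal computation. The index $\gamma(H)$ decides whether some of that supply can pass beyond the neighbours of the block.

One case of the classification remains open: block-sequential $H$-networks of unbounded degree with $\sigma(H)=1$. Proposition 4 settles one such block, and the case does not arise when every node of $H$ has a positive loop.

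Our constructions use loopless outside nodes. If these nodes were required to have positive loops, every flip would cost more energy and the boundaries could move. It would also be interesting to find the smallest degree for which Corollary 1(b) holds, and to decide whether it holds for planar graphs.
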